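\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\DeclareMathOperator{\fl}{fl}
\DeclareMathOperator{\diag}{diag}
\newcommand{\eps}{\varepsilon}
\newcommand{\te}{\widetilde e}
\newcommand{\Diag}{\textnormal{\textsc{Diag}}}

\title{A Short Proof of the Forward-Error Bound\\ for the Buffered Incremental SVD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The buffered incremental singular value decomposition (SVD) compresses a stream of $n$ columns at a tolerance $\texttt{tol}$. A theorem of Zhang bounds its floating-point reconstruction error by $(\sqrt n+J)\,\texttt{tol}$ plus roundoff, where $J$ is the number of discarded singular triplets. We give a short proof that follows a single matrix, the exact product of the stored factors. The proof needs no comparison with a run in exact arithmetic, no perturbation bounds for singular vectors, and no sharp orthogonality estimate. It yields a bound without an asymptotic remainder, from which Zhang's theorem follows.
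\end{abstract}

\section{Introduction}

When the columns of a matrix $U\in\mathbb R^{m\times n}$ can be read only once, Brand's incremental SVD~\cite{Brand} maintains an approximation $Q\Sigma R^\top$ by solving one small SVD per column. Fareed et al.~\cite{FSZS} adapted it to the inner product given by a weight matrix $W$. Zhang~\cite{Zhang} added a buffer for the columns that lie within $\texttt{tol}$ of the current subspace, so that $Q$ and $R$ are multiplied much less often. His main result~\cite[Thm.~4.5]{Zhang}, stated in full as Theorem~\ref{thm:zhang} below, has the form
\[
\|U-Q\Sigma R^\top\|_W\le(\sqrt n+J)\,\texttt{tol}+\text{roundoff}.
\]

The argument in~\cite{Zhang} has four parts: a probabilistic theorem on the orthogonality of $Q$; a truncation analysis of a second run in exact arithmetic; bounds on the distance from each of $Q$, $\Sigma$, $R$ to its exact counterpart; and the recombination of these bounds. The third part is delicate. Singular vectors are sensitive when singular values are close, and the two runs need not take the same branches.

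We work with the computed run alone. The product of the stored factors changes in only three ways, and summing these changes bounds truncation and roundoff together. A crude worst-case orthogonality bound suffices, so the sharper one in~\cite[Thm.~4.1]{Zhang} is neither used nor reproved. The proof is deterministic apart from a last step that improves one dimensional factor.

The ingredients have earlier sources. In exact arithmetic, the discarded parts were summed by Fareed and Singler~\cite{FS}, by Li, Singler and He~\cite[Thm.~6]{LSH}, and by Staykov~\cite[Prop.~1]{Staykov}. Adding the errors of buffered columns in squares, which produces $\sqrt n$, is Zhang's idea. Accumulating local residuals of computed factors is the classical method of backward error analysis~\cite{Higham}; Chahlaoui, Gallivan and Van Dooren~\cite{CGV} used it for a fixed-rank incremental scheme. The calculation for the second Gram--Schmidt pass is standard~\cite{GLRE}, as is the martingale treatment of inner products~\cite{IZ,CHM}.

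Section~\ref{sec:background} describes the algorithm and states the theorem. Section~\ref{sec:analysis} proves it. Section~\ref{sec:examples} gives two small examples that clarify the statement.

\section{The algorithm and its rounding errors}\label{sec:background}

\subsection{Notation}

Let $W$ be symmetric positive definite and let $U=[u_1\mid\cdots\mid u_n]$ with $u_1\ne0$. For a vector or matrix $A$ whose columns lie in the data space, such as $U$ or $Q$, write $\|A\|=\|A\|_W=\|W^{1/2}A\|_2$ and $A^*=A^\top W$. For all other matrices, $\|A\|=\|A\|_2$ and $A^*=A^\top$. The Frobenius norm $\|\cdot\|_F$ is always unweighted. The loss of orthogonality is
\[
\phi(A)=\|I-A^*A\|_2 .
\]
If $\phi(A)\le\frac12$, then $\frac12\|z\|^2\le\|Az\|^2\le\frac32\|z\|^2$ for all $z$. In particular, such an $A$ has at most $m$ columns if they lie in the data space. With $\eps$ the unit roundoff, put
\[
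\tau=\texttt{tol}>0,\qquad \sigma=\sigma_1(U)=\|U\|,\qquad \kappa=\kappa_2(W),\qquad \beta=m^2\kappa\,\eps .
\]

\subsection{The buffered update}

The operation $\Diag(A,Y,B)$ computes a thin SVD $Y\approx ZDH^\top$ and sets
\[
(Q,\Sigma,R)\gets(AZ,\,D,\,BH).
\]
The matrix $Z$ will always be square, and identity blocks of $B$ are applied by copying. To \emph{flush} a nonempty buffer $V$ is to call $\Diag(Q,[\Sigma\mid V],\diag(R,I))$ and then empty $V$.

Zhang's algorithm~\cite[Algorithms~3--5]{Zhang} starts from $\Sigma=(u_1^\top Wu_1)^{1/2}$, $Q=u_1/\Sigma$, $R=1$ and an empty buffer. It treats each later column $u$ as follows. As in his theorem, the second Gram--Schmidt pass in line~4 is never skipped.
\begin{enumerate}
\item Compute $d=Q^\top(Wu)$, $e=u-Qd$ and $p=(e^\top We)^{1/2}$.
\item If $p<\tau$, append $d$ to $V$ and go to the next column. We call $u$ \emph{buffered}.
\item If $V$ is nonempty, flush it and replace $d$ by $Z^\top d$.
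\item Compute $x=e/p$, $y=x-Q(Q^\top(Wx))$ and $\te=y/(y^\top Wy)^{1/2}$.
\item Call $\Diag\bigl([Q\mid\te\,],\bigl[\begin{smallmatrix}\Sigma&d\\0&p\end{smallmatrix}\bigr],\diag(R,1)\bigr)$.
\item If the smallest diagonal entry of $\Sigma$ is below $\tau$, delete its singular triplet.
\end{enumerate}
Any remaining buffer is flushed at the end. An implementation need not form the two columns deleted in line~6; we then regard them as formed exactly.

Let $J$ be the number of deletions ($J_{\mathrm{E2}}$ in~\cite{Zhang}) and let $k$ be the final number of columns of $Q$. The number of unbuffered columns, including $u_1$, is
\[
N=k+J .
\]
There are fewer than $2N$ calls of $\Diag$, and in each of them $Y$ has at most $k+1$ rows.

\subsection{The hypotheses and the theorem}

We spell out the rounding assumptions of~\cite{Zhang} with a fixed constant $c_0$.
\begin{description}
\item[(H1) Standard model.] Each arithmetic operation and square root has relative error at most $\eps$.
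\item[(H2) Backward-stable local SVD.] If $Y$ has $s$ rows, then $\phi(Z),\phi(H)\le c_0s\eps$ and $\|Y-ZDH^\top\|\le c_0s\eps\|Y\|$. As in~\cite{Zhang}, the constant does not depend on the buffer length.
\item[(H3) Twice is enough.] Line~4 makes $\te$ orthogonal to $Q$ at roundoff level. The crude form $\|Q^*\te\|\le c_0\beta$ suffices here, and for small $\eps$ we can dispense with it.
\item[(H4) Mean independence.] Each rounding error in an inner product has mean zero conditionally on all earlier rounding errors~\cite[Model~4.7]{CHM}.
\end{description}

\begin{thm}[{Zhang~\cite[Thm.~4.5]{Zhang}}]\label{thm:zhang}
Assume \textup{(H1)--(H4)}, and let $r$ be the number of singular values of $W^{1/2}U$ above $\tau$. For every $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{multline}\label{eq:zhang}
\|U-Q\Sigma R^\top\|_W\le(\sqrt n+J)\,\tau\\
+\kappa^{1/2}\Bigl[\widetilde c_5(r+J)r\sqrt{m\log(2/\delta)}+c_7(r+J)r+c_\Sigma r\Bigr]\sigma\eps+O(\eps^2),
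\end{multline}
where $\widetilde c_5$, $c_7$ and $c_\Sigma$ are independent of $m$, $n$ and $W$.
\end{thm}

The remainder $O(\eps^2)$ has its usual meaning, with the data fixed and $\eps\to0$. All our other estimates are uniform. The letters $C$ and $c$ denote sufficiently large and sufficiently small positive constants depending only on $c_0$. We write $a\lesssim b$ for $a\le Cb$, and $O(b)$ for a term of norm at most $Cb$. From now on we assume (H1), (H2) and $\beta\le c$.

\subsection{Elementary estimates}

A product with inner dimension $s$, where $s\eps\le\frac12$, satisfies~\cite[Sec.~3.5]{Higham}
\begin{equation}\label{eq:product}
\|\fl(AB)-AB\|_F\le2s\eps\,\|A\|_F\|B\|_F ,
\end{equation}
where $\fl$ denotes the computed value. Let $Q$ have $s$ columns and $\phi(Q)\le\frac12$. Then $\|Q\|_F\lesssim\sqrt s\,\|W^{-1}\|_2^{1/2}$. Since also $\|W\|_F\le\sqrt m\,\|W\|_2$, (H1) and \eqref{eq:product} give
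\begin{equation}\label{eq:local}
\begin{gathered}
\fl\bigl(Q^\top(Wv)\bigr)=Q^*v+O(\beta\|v\|),\qquad
\fl\bigl((v^\top Wv)^{1/2}\bigr)=(1+O(\beta))\|v\|,\\
\fl(v/t)=v/t+O(\beta\|v/t\|),\qquad
\fl(v-Qz)=v-Qz+O\bigl(\kappa^{1/2}s^{3/2}\eps\,(\|v\|+\|z\|)\bigr).
\end{gathered}
\end{equation}
Here $\kappa^{1/2}s^{3/2}\eps\le\beta$, because $s\le m$.

\section{Forward error analysis}\label{sec:analysis}

\subsection{The idea}

All variables of the algorithm now denote computed quantities. We follow the exact product
\[
X=Q\,[\,\Sigma R^\top\mid V\,].
\]
It changes when a column is appended, when $\Diag$ is called, and when a triplet is deleted. A call of $\Diag$ changes $X$ only by roundoff, however sensitive the individual factors are. A deletion changes it by at most about $\tau$. The appending errors occupy different columns, so they add in squares. They are at most about $\tau$ for buffered columns and of roundoff size for the others. The errors of the latter therefore enter only at second order, which is why crude bounds on them are enough.

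\subsection{Local errors and loss of orthogonality}

\begin{lem}\label{lem:diag}
Suppose that $\Diag(A,Y,B)$ returns $(Q,\Sigma,R)$, where $Y$ has $s$ rows and $\phi(A),\phi(B)\le\frac12$. Put $\alpha=s\eps+\|Q-AZ\|+\|R-BH\|$. Then $\alpha\lesssim\kappa^{1/2}s^2\eps\le\beta$, and
\[
\phi(Q)\le\phi(A)+C\alpha,\qquad \phi(R)\le\phi(B)+C\alpha,\qquad
\|Q\Sigma R^\top-AYB^\top\|\lesssim\alpha\,\|AYB^\top\|.
\]
\end{lem}

\begin{proof}
The matrices actually multiplied have at most $s\le m$ columns and norm $O(1)$, so \eqref{eq:product} bounds $\alpha$. The identity $I-(AZ)^*AZ=(I-Z^\top Z)+Z^\top(I-A^*A)Z$ and (H2) give the bound on $\phi(Q)$, and $R$ is treated in the same way. By (H2) again, $\|\Sigma\|\lesssim\|Y\|$ and
\[
Q\Sigma R^\top=A(Z\Sigma H^\top)B^\top+O(\alpha\|Y\|)=AYB^\top+O(\alpha\|Y\|).
\]
Finally, $\|Y\|\le2\|AYB^\top\|$ because $\phi(A),\phi(B)\le\frac12$.
\end{proof}

\begin{lem}\label{lem:gs}
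Let $u$ be a column that reaches line~4, and suppose that $\phi(Q)\le\frac12$ in lines~1 and~4. With $Q$ and $d$ as in line~4, put $h=(\phi(Q)+\beta)\|u\|/p$. Then
\[
\|\te\|=1+O(\beta),\qquad \|u-Qd-p\te\|\lesssim(\phi(Q)+\beta)\|u\| .
\]
If $h\le c$, then also $\|Q^*\te\|\lesssim\beta+\phi(Q)h$.
\end{lem}

\begin{proof}
By \eqref{eq:local}, line~1 gives
\[
d=Q^*u+O(\beta\|u\|),\qquad e=u-Qd+O(\beta\|u\|).
\]
Line~3 preserves both relations: it replaces $Q$ by $QZ+O(\beta)$ and $d$ by $Z^\top d+O(\beta\|u\|)$, and $ZZ^\top=I+O(\beta)$ since $Z$ is square. Hence $Q^*e=(I-Q^*Q)d+O(\beta\|u\|)=O(ph)$. Also $p\lesssim\|u\|$, so $\beta\lesssim h$. Line~4 now gives
\[
x=e/p+O(\beta),\quad \|x\|=1+O(\beta),\quad Q^*x=O(h),\quad y=x-QQ^*x+O(\beta)=x+O(h).
\]
The distance from $y$ to $y/\|y\|$ is $\bigl|1-\|y\|\bigr|\lesssim h$. Thus $\te=y/\|y\|+O(\beta)=e/p+O(h)$, which proves the first two claims. If $h\le c$, then $\|y\|\ge\frac12$, and the last claim follows from $Q^*y=(I-Q^*Q)Q^*x+O(\beta)$.
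\end{proof}

Put $\theta=N\beta$. Call a run \emph{admissible} if $\theta\le c$ and, in addition, either (H3) holds or $N\theta\sigma\le c\tau$.

\begin{lem}\label{lem:orth}
In an admissible run, all the matrices $Q$, $[Q\mid\te\,]$ and $R$ satisfy $\phi\lesssim\theta$.
\end{lem}

\begin{proof}
Initially $\phi(Q)\lesssim\beta$ and $\phi(R)=0$. Adding an identity block or deleting a column does not increase $\phi$. While $\phi\le\frac12$, a call of $\Diag$ adds $O(\beta)$ by Lemma~\ref{lem:diag}. Appending $\te$ adds at most $\|Q^*\te\|+\bigl|1-\|\te\|^2\bigr|$, which is $O(\beta)$ by (H3) and Lemma~\ref{lem:gs}. There are fewer than $3N$ such steps, so induction gives $\phi\le C_1\theta\le\frac12$ for a constant $C_1$.

If $N\theta\sigma\le c\tau$ is assumed instead of (H3), the inductive bound gives $h\le(C_1+1)c/N$ and $\phi(Q)h\le C_1(C_1+1)c\beta$. Choose $c$ after $C_1$, so that $h$ is small and $\phi(Q)h\le\beta$. Lemma~\ref{lem:gs} then gives $\|Q^*\te\|\lesssim\beta$ with a constant independent of $C_1$, and the same induction applies.
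\end{proof}

\subsection{Accuracy of the reconstruction}

\begin{thm}\label{thm:main}
Let $\nu=\min\{n-1,\,m\sigma^2/\tau^2\}$. Every admissible run satisfies
\begin{equation}\label{eq:main}
\|U-Q\Sigma R^\top\|_W\le(1+C\theta)\Bigl(\sqrt{\nu\tau^2+CN\theta^2\sigma^2}+J\tau\Bigr)
+C\kappa^{1/2}(k+J)\,k\,\Lambda\,\sigma\eps
\end{equation}
with $\Lambda=\sqrt m+k$. Under \textup{(H4)}, for each $\delta\in(0,1)$ the same holds with $\Lambda=\sqrt{m\log(2/\delta)}$ outside an event of probability at most $\delta$.
\end{thm}

\begin{proof}
\emph{Step 1: sum the changes of $X$.} The column $u_j$ enters $X$ as $u_j-f_j$, where
\[
u_j-f_j=\begin{cases}Q\Sigma&\text{for }j=1,\\ Qd&\text{for a buffered column},\\ Qd+p\te&\text{otherwise (just before line~5)}.\end{cases}
\]
With this convention, every call of $\Diag$ starts from $AYB^\top=X$. By Lemmas~\ref{lem:diag} and~\ref{lem:orth}, such a call changes $X$ by $O(\alpha\|X\|)$, and a deletion changes it by at most $(1+C\theta)\tau$. The sum $\rho$ of the numbers $\alpha$ over all calls satisfies
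\begin{equation}\label{eq:rho}
\rho\lesssim\theta,\qquad \rho\lesssim\kappa^{1/2}Nk^2\eps .
\end{equation}
Let $E$ be the largest value of $\|[u_1\mid\cdots\mid u_j]-X\|$ during the run, where $j$ is the current number of columns of $X$. Then $\|X\|\le\sigma+E$ throughout. Summing the changes, padded with zero columns, gives
\begin{equation}\label{eq:sum}
E\le\Bigl(\sum_{j=1}^n\|f_j\|^2\Bigr)^{1/2}+(1+C\theta)J\tau+C\rho\,(\sigma+E).
\end{equation}

\emph{Step 2: bound the column errors.} Each of the $N$ unbuffered columns has $\|f_j\|\lesssim\theta\sigma$, by Lemmas~\ref{lem:gs} and~\ref{lem:orth}, or by \eqref{eq:local} if $j=1$. A buffered column has
\[
\|f_j\|\le(1+C\beta)\min\{\tau,\|u_j\|\}+C\kappa^{1/2}k^{3/2}\eps\|u_j\| .
\]
The bound with $\tau$ follows from $p<\tau$ and \eqref{eq:local}. The bound with $\|u_j\|$ follows from $f_j=(I-QQ^*)u_j+O(\beta\|u_j\|)$, because $QQ^*$ is $W$-self-adjoint with spectrum in $[0,\frac32]$. At most $n-1$ columns are buffered, and $\sum_j\|u_j\|^2\le m\sigma^2$. Minkowski's inequality therefore gives
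\[
\Bigl(\sum_j\|f_j\|^2\Bigr)^{1/2}\le(1+C\beta)\sqrt{\nu\tau^2+CN\theta^2\sigma^2}+C\kappa^{1/2}k^{3/2}\sqrt m\,\sigma\eps .
\]
Insert this into \eqref{eq:sum} and move $C\rho E$ to the left. By \eqref{eq:rho} and $k\le N$, we obtain \eqref{eq:main} with $\Lambda=\sqrt m+k$.

\emph{Step 3: improve $\rho$ under \textup{(H4)}.} This step is needed only when $k>\sqrt m$. We use the Azuma--Hoeffding inequality~\cite{Azuma}: a sum of martingale differences bounded by $b_1,b_2,\dots$ exceeds $t$ in modulus with probability at most $2\exp(-t^2/(2\sum b_i^2))$.

The error in an inner product $v^\top z$ of length $s\le1/(2\eps)$ is the sum of its fewer than $2s$ local absolute errors. These are martingale differences bounded by $2\eps\|v\|_2\|z\|_2$. Write the error as $\xi\sqrt s\,\eps\|v\|_2\|z\|_2$. Conditionally on the past, $\Pr(|\xi|>t)\le2\exp(-t^2/16)$, and integration gives $\mathbb E\exp(\xi^2/48)\le2$.

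For the $i$th matrix product $FG$ formed within the calls of $\Diag$, with inner dimension $s$, define $\xi_i$ by
\[
\|\fl(FG)-FG\|_F=\xi_i\sqrt s\,\eps\,\|F\|_F\|G\|_F .
\]
Put $\xi_i=0$ if there is no such product, or if $s>m$, which cannot occur in an admissible run. Then $\xi_i^2$ is a convex combination of the numbers $\xi^2$ of the entries, with weights fixed before the product starts. By convexity, the conditional mean of $\exp(\xi_i^2/48)$ is at most $2$. Successive conditioning and Markov's inequality give
\[
\Pr\Bigl(\sum_{i\le L}\xi_i^2>48L\log(4/\delta)\Bigr)\le2^L(\delta/4)^L=(\delta/2)^L .
\]
The sum over $L\ge1$ is at most $\delta$. Outside the union of these events, take $L=4N$. The Cauchy--Schwarz inequality gives
\[
\rho\lesssim Nk\eps+\kappa^{1/2}k^{3/2}\eps\sum_{i\le4N}\xi_i\lesssim\kappa^{1/2}Nk\sqrt{k\log(2/\delta)}\;\eps .
\]
Since $k\le m$, using this in place of the second bound in \eqref{eq:rho} finishes the proof.
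\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:zhang}]
Since $N\le n$, every run is admissible for small $\eps$, even without (H3). As $\eps\to0$, the first term of \eqref{eq:main} tends to $(\sqrt\nu+J)\tau$. Moreover,
\[
\sqrt n-\sqrt\nu\ge\sqrt{\nu+1}-\sqrt\nu\ge2g,\qquad g=\tfrac14(1+m\sigma^2/\tau^2)^{-1/2}.
\]
So for small $\eps$ the first term is at most $(\sqrt n+J-g)\tau$. If $k\le r$, then with probability at least $1-\delta$ the second term is bounded by the first roundoff term of \eqref{eq:zhang}, with $\widetilde c_5=C$. If $k>r$, take $\Lambda=\sqrt m+k$; the second term is then at most $g\tau$ for small $\eps$. In both cases \eqref{eq:zhang} holds.
\end{proof}

\begin{rem}
Because $\nu\le m\sigma^2/\tau^2$, all thresholds on $\eps$ above depend only on $c_0$, $m$, $\kappa$, $\sigma/\tau$ and $N$. Thus the stream length affects them only through $k+J$.
\end{rem}

\begin{rem}
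The argument for $k>r$ works for every $k$, so an asymptotic statement such as \eqref{eq:zhang} does not by itself determine the first-order coefficient. Theorem~\ref{thm:main} supplies that information. It has no remainder, and under (H3) it places no restriction on $\tau$. Its last term is the leading roundoff term of \eqref{eq:zhang}, with the computed rank in place of $r$. The only other effects of rounding are the factor $1+C\theta$ and the second-order term under the square root.
\end{rem}

\section{Two examples}\label{sec:examples}

Neither example is used in the proof.

\subsection{The computed rank can exceed the numerical rank}

The analysis in~\cite{Zhang} takes $k\le r$, but the other case does occur. Let $W=I$, $\tau=0.1$ and
\[
U=\begin{bmatrix}1&1&2\\0&0.09&0.18\end{bmatrix}.
\]
Changing the zero entry to $0.09$ gives a matrix of rank one, so $r=1$. In exact arithmetic the second column is buffered, and the third produces $Y=\bigl[\begin{smallmatrix}\sqrt2&2\\0&0.18\end{smallmatrix}\bigr]$ up to signs. The smaller singular value of $Y$ is at least $|\det Y|/\|Y\|_F>0.1$. Hence $k=2$.

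\subsection{The remainder must depend on the tolerance}

Our thresholds on $\eps$ involve $\tau$. Under (H1)--(H4), no proof of \eqref{eq:zhang} can avoid such a dependence. For $0<t<1$, let
\[
W=\begin{bmatrix}1&1-t\\1-t&1\end{bmatrix},\qquad
u_1=\begin{bmatrix}1\\-1\end{bmatrix},\qquad
u_2=u_1+\sqrt t\begin{bmatrix}1\\1\end{bmatrix}.
\]
Then $\kappa\le2/t$, $\|u_1\|^2=2t$ and $\sigma^2\le8t$. Suppose that every operation is exact, except that the product $W_{11}(u_2)_1$ in line~1 has relative error $\pm\eps$ with equal probabilities. All four hypotheses hold. The error in $d$ is at least $\eps/\sqrt{2t}\ge\kappa\sigma\eps/8$. For small $\tau$ nothing is truncated, and this error remains in the output because $Q^*\te=0$. If the remainder in \eqref{eq:zhang} were uniform in $\tau$, letting $\tau\to0$ and then $\eps\to0$ would give $\kappa\lesssim\kappa^{1/2}$, which fails for small $t$.

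\section*{Conclusion}

Zhang's forward-error bound follows from the single inequality \eqref{eq:sum}, which sums the changes in the product of the computed factors. The factors need only stay roughly orthonormal; their distance from the factors of an exact run plays no role. We have not optimized the worst-case quantity $\beta=m^2\kappa\eps$. Reducing it for sparse weight matrices would widen the range of precisions covered by Theorem~\ref{thm:main}.

\begin{thebibliography}{99}

\bibitem{Azuma} K.~Azuma, Weighted sums of certain dependent random variables, \emph{T\^ohoku Math. J.} 19 (1967), 357--367.

\bibitem{Brand} M.~Brand, Fast low-rank modifications of the thin singular value decomposition, \emph{Linear Algebra Appl.} 415 (2006), 20--30.

\bibitem{CGV} Y.~Chahlaoui, K.~Gallivan and P.~Van Dooren, Recursive calculation of dominant singular subspaces, \emph{SIAM J. Matrix Anal. Appl.} 25 (2003), 445--463.

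\bibitem{CHM} M.~P. Connolly, N.~J. Higham and T.~Mary, Stochastic rounding and its probabilistic backward error analysis, \emph{SIAM J. Sci. Comput.} 43 (2021), A566--A585.

\bibitem{FS} H.~Fareed and J.~R. Singler, Error analysis of an incremental POD algorithm for PDE simulation data, arXiv:1803.06313.

\bibitem{FSZS} H.~Fareed, J.~R. Singler, Y.~Zhang and J.~Shen, Incremental proper orthogonal decomposition for PDE simulation data, \emph{Comput. Math. Appl.} 75 (2018), 1942--1960.

\bibitem{GLRE} L.~Giraud, J.~Langou, M.~Rozlo\v{z}n\'{\i}k and J.~van den Eshof, Rounding error analysis of the classical Gram--Schmidt orthogonalization process, \emph{Numer. Math.} 101 (2005), 87--100.

\bibitem{Higham} N.~J. Higham, \emph{Accuracy and Stability of Numerical Algorithms}, 2nd ed., SIAM, 2002.

\bibitem{IZ} I.~C.~F. Ipsen and H.~Zhou, Probabilistic error analysis for inner products, arXiv:1906.10465.

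\bibitem{LSH} X.~Li, J.~R. Singler and X.~He, Incremental data compression for PDE-constrained optimization with a data assimilation application, arXiv:2404.09323.

\bibitem{Staykov} S.~Staykov, Incremental SVD for large-scale dynamic matrices: accuracy, subspace stability, refresh strategies, and financial factor-based risk models, arXiv:2605.24514.

\bibitem{Zhang} Y.~Zhang, An improved incremental singular value decomposition and new error bounds, arXiv:2204.05398, version of May 2026.

\end{thebibliography}
\end{document}
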